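\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\gph}{\operatorname{graph}}

\begin{document}

\title{\bf Characterizations of the Subdifferentials\\ of Robustly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} A locally bounded, densely defined operator on a Banach space is shown to have an exact potential as soon as four affinely independent translates of it are cyclically quasimonotone. This gives the analogue of Rockafellar's characterization of subdifferentials for locally Lipschitz robustly quasiconvex functions, in every Banach space of dimension at least three. Three translates do not suffice, and the characterization is false in the plane.
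\end{quote}

\section{Introduction}
Rockafellar \cite{Rock70} proved that the subdifferentials of proper lower semicontinuous convex functions are exactly the maximal cyclically monotone operators, and that each of them determines its function up to a constant. The corresponding notion for quasiconvex functions is the cyclic quasimonotonicity of Daniilidis and Hadjisavvas \cite{DH99}. De Pascale and Pegon \cite{DP25,DP26} recently showed that, in a separable Banach space, every cyclically quasimonotone operator is normal to the sublevel sets of a quasiconvex function. Such a potential records the direction of the operator but not its size. It need not be unique, even up to an increasing change of scale, and it need not exist in a nonseparable space \cite{DP26}. Integration theorems that do recover the size, such as \cite{DGP03,Rock70}, start from inequalities for sums along cycles, whereas cyclic quasimonotonicity involves only signs.

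\medskip
Between the convex and the quasiconvex functions lie the robustly quasiconvex ones, which stay quasiconvex under small linear perturbations \cite{BGJ12,PhuAn96}. Bui, Khanh and Tran \cite{BKT} gave two criteria for recognizing them from their subdifferentials. Both criteria presuppose that the operator at hand is a subdifferential. We address Rockafellar's question for this class: which operators come from a robustly quasiconvex function? The natural necessary condition is that all small translates of the operator be cyclically quasimonotone. Translates have been used before to detect monotonicity and convexity \cite{ACL94,Had06,KL15}. It turns out that they also force integrability.

\medskip
Section 2 collects the definitions. Section 3 contains the main result, Theorem~\ref{main}: under a local boundedness assumption, four cyclically quasimonotone translates produce a locally Lipschitz potential, unique up to a constant, whose derivative is the operator itself and not merely a multiple of it. The operator may be multivalued and discontinuous, and the space need be neither separable nor Asplund. In Section 4 we deduce existence, uniqueness and maximality theorems for locally Lipschitz robustly quasiconvex functions, parallel to those of Rockafellar. Section 5 determines all sets of translations that force a continuous operator to be a derivative, and shows that the boundedness assumption cannot be dropped.

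\section{Preliminaries}
Throughout, $X$ is a real Banach space, $\B^*$ is the closed unit ball of its dual $X^*$, $\B_r(x)$ is the open ball with center $x$ and radius $r$, and $\Omega\subset X$ is nonempty, open and convex. The Euclidean norm is written $|\cdot|$. For $\varphi:\Omega\to\R$ and $v^*\in X^*$ put $\varphi_{v^*}:=\varphi+\la v^*,\cdot\ra$. Inclusions and unions of operators $\Omega\rightrightarrows X^*$ refer to their graphs. An operator is locally bounded if each point of $\Omega$ has a neighborhood with bounded image.

\begin{Definition}
A function $\varphi:\Omega\to\R$ is \textbf{quasiconvex} if its sublevel sets are convex. Given $\alpha>0$, it is \textbf{$\alpha$-robustly quasiconvex} if $\varphi_{v^*}$ is quasiconvex for all $v^*\in\alpha\B^*$.
\end{Definition}

A \emph{cycle} of an operator $T$ is a finite sequence $(x_k,x_k^*)\in\gph T$, $k=1,\dots,m$, with the convention $x_{m+1}:=x_1$. It is \emph{ascending} if $\la x_k^*,x_{k+1}-x_k\ra>0$ for all $k$.

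\begin{Definition}
An operator $T:\Omega\rightrightarrows X^*$ is
\begin{enumerate}
\item \textbf{cyclically quasimonotone} if it has no ascending cycle, and \textbf{quasimonotone} if it has none with $m=2$;
\item \textbf{$\alpha$-robustly (cyclically) quasimonotone} if $T+v^*$ is (cyclically) quasimonotone for all $v^*\in\alpha\B^*$;
\item \textbf{densely bounded} if it contains a locally bounded operator whose domain is dense in $\Omega$.
\end{enumerate}
\end{Definition}

The set of $v^*$ for which $T+v^*$ is (cyclically) quasimonotone is norm closed, so in item 2 it is enough to consider $\|v^*\|<\alpha$. Continuous maps and Clarke subdifferentials of locally Lipschitz functions are densely bounded.

For comparison with Section 4 we recall \cite[Theorems 3.1 and 3.2]{BKT}. Here $\widehat\partial$ is the Fr\'echet subdifferential.

\begin{Theorem}\label{bkt}
For a proper lower semicontinuous function $\varphi$ on an Asplund space and $\alpha>0$, the following are equivalent:
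\begin{itemize}
\item[\rm(a)] $\varphi$ is $\alpha$-robustly quasiconvex;
\item[\rm(b)] $\la x^*,y-x\ra\le-\min\{\alpha\|y-x\|,\varphi(x)-\varphi(y)\}$ whenever $\varphi(y)\le\varphi(x)$ and $x^*\in\widehat\partial\varphi(x)$;
\item[\rm(c)] $\la x^*-y^*,x-y\ra\ge0$ whenever $x^*\in\widehat\partial\varphi(x)$, $y^*\in\widehat\partial\varphi(y)$ and $\min\{\la x^*,y-x\ra,\la y^*,x-y\ra\}>-\alpha\|y-x\|$.
\end{itemize}
\end{Theorem}

We call an operator \emph{regular} if it has nonempty values, is locally bounded, and has a norm$\times$weak$^*$ closed graph in $\Omega\times X^*$. In finite dimensions, regular operators are upper semicontinuous. The next result is the theorem of Christensen and Kenderov \cite{CK84}, applied to a minimal weak$^*$ usco map; see also \cite[Chapter 7]{Phelps}.

\begin{Theorem}\label{ck}
If $X$ is an Asplund space, then every regular operator contains a regular operator which is single-valued and norm-to-norm upper semicontinuous at each point of a dense $G_\delta$ subset of $\Omega$.
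\end{Theorem}

Two elementary lemmas will be used repeatedly.

\begin{Lemma}\label{sep}
If $V\subset X^*$ is not contained in a line and $x^*\ne y^*$, then there are $v^*\in V$ and $h\in X$ such that $\la x^*+v^*,h\ra>0>\la y^*+v^*,h\ra$.
\end{Lemma}
\begin{proof}
Choose $v^*\in V$ such that $-v^*$ is not on the line through $x^*$ and $y^*$. Then $x^*+v^*$ and $y^*+v^*$ are linearly independent.
\end{proof}

\begin{Lemma}\label{closure}
Let $S\subset T$ be locally bounded with dense domain, and put
$$\overline S(x):=\bigcap_{r>0}\operatorname{cl}^{w^*}S(\B_r(x)\cap\Omega),\qquad x\in\Omega.$$
Then $\overline S$ is regular. If $T+v^*$ is (cyclically) quasimonotone, then so is $(T\cup\overline S)+v^*$.
\end{Lemma}
\begin{proof}
For small $r$ the sets in the intersection are nonempty, nested and weak$^*$ compact, and the set with index $r$ contains $\overline S(z)$ for all $z\in\B_r(x)\cap\Omega$. Regularity follows. Suppose that $(T\cup\overline S)+v^*$ has an ascending cycle $(x_k,x_k^*+v^*)$. Replace each pair $(x_k,x_k^*)\in\gph\overline S$ by $(z_k,z_k^*)\in\gph S$ with $\|z_k-x_k\|$ and $|\la z_k^*-x_k^*,x_{k+1}-x_k\ra|$ small. Since the $z_k^*$ stay bounded, the strict inequalities persist, and $T+v^*$ has an ascending cycle of the same length.
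\end{proof}

\section{Integration from Four Translates}
The number four is explained by the smooth case. A smooth nonvanishing field without ascending cycles satisfies the Frobenius condition $T\wedge dT=0$, as is classical in consumer theory \cite{HR79}. If $(T+v_i)\wedge dT=0$ for four affinely independent $v_i$, then the $2$-form $dT$ is divisible by three independent covectors, so it vanishes. For a nonsmooth operator this computation is unavailable. We replace it by a study of how the integral hypersurfaces of different translates intersect.

The first three lemmas concern a normalized situation. Let $n\ge3$, and write points of $\R^n=\R^{n-1}\times\R$ as $x=(y,t)$ and covectors as $x^*=(p,q)$. Let $a_0:=0$, let $a_1,a_2$ be the first two coordinate vectors of $\R^{n-1}$, and put
$$D:=\{y:|y|<20\},\qquad U:=D\times\,]-30,30[,\qquad U_0:=\{(y,t):|y|<1,\ |t|<1\}.$$
We assume that $T:U\rightrightarrows\R^n$ has nonempty values, that $T+(a_i,0)$ is cyclically quasimonotone for $i=0,1,2$, and that
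\begin{equation}\label{normal}
0<q\le2,\qquad\Big|\frac{p+a_i}{q}-a_i\Big|\le\frac1{10}\qquad\forall(p,q)\in T(U),\ i=0,1,2.
\end{equation}
For $x=(y,t)\in U$ and $x^*=(p,q)\in T(x)$ define $\ell^i_{x,x^*}(z):=t-\la p+a_i,z-y\ra/q$. Then
\begin{equation}\label{above}
\la x^*+(a_i,0),(z,\tau)-x\ra>0\iff\tau>\ell^i_{x,x^*}(z).
\end{equation}
The hypersurfaces are built from ascending chains, a device that goes back to Carath\'eodory's accessibility argument and to revealed preference theory; compare \cite{DP25}.

\begin{Lemma}\label{leaf}
For each $i\in\{0,1,2\}$ and $b=(y_b,t_b)\in U_0$ there is a concave function $u=u^i_b:\R^{n-1}\to\R$ such that
\begin{itemize}
\item[\rm(a)] $u(y_b)=t_b$, and $\tilde u:=u+\la a_i,\cdot\ra$ is $\frac1{10}$-Lipschitz;
\item[\rm(b)] $u\le\ell^i_{x,x^*}$ for all $x^*\in T(x)$, whenever $x=b$ or $x=(y,t)\in U$ satisfies $t>u(y)$.
\end{itemize}
\end{Lemma}
\begin{proof}
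Let $C$ consist of $b$ and the endpoints of all chains $b=x_0,x_1,\dots,x_m$ in $U$ such that, for each $k<m$, one has $\la x_k^*+(a_i,0),x_{k+1}-x_k\ra>0$ for some $x_k^*\in T(x_k)$. Put
$$u:=\inf\{\ell^i_{x,x^*}:x\in C,\ x^*\in T(x)\}.$$
If $t_b>\ell^i_{x,x^*}(y_b)$ for some $x\in C$, then by \eqref{above} a chain from $b$ to $x$ closes up to an ascending cycle of $T+(a_i,0)$, which is impossible. As $\ell^i_{b,x^*}(y_b)=t_b$, we get $u(y_b)=t_b$. Each $\ell^i_{x,x^*}+\la a_i,\cdot\ra$ is $\frac1{10}$-Lipschitz by \eqref{normal}. Hence $u$ is finite and concave, and (a) holds. By \eqref{above}, every $(y,t)\in U$ with $t>u(y)$ belongs to $C$, which gives (b).
\end{proof}

We call $u^i_b$ a \emph{leaf of type $i$}, and say that it passes through the points of its graph. By (a), every leaf satisfies $|\tilde u(0)|<3$, and $|u|<25$ on $D$.

\begin{Lemma}\label{cross}
\begin{itemize}
\item[\rm(a)] Any three leaves $u_0,u_1,u_2$ of types $0,1,2$ take a common value at some point of $D$.
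\item[\rm(b)] If $u$ and $w$ are leaves of types $i\ne j$, then $\la a_i-a_j,\cdot\ra$ is constant on $\{z\in D:u(z)=w(z)\}$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The map $F:=(\tilde u_1-\tilde u_0)a_1+(\tilde u_2-\tilde u_0)a_2$ of $\R^{n-1}$ into itself is $\frac12$-Lipschitz, and $|F(0)|<9$. Its fixed point $z$ satisfies $|z|<18$ and $u_0(z)=u_1(z)=u_2(z)$.

\medskip\noindent
(b) Let $z\in D$ satisfy $u(z)=w(z)$, and let $h$ satisfy $d:=\la a_j-a_i,h\ra>0$. For small $s>0$ put $\mu(s):=\max\{u(z+sh),w(z+sh)\}$. Take $\tau\in\,]\mu(s),30[$ and $(p,q)\in T(z+sh,\tau)$. Lemma~\ref{leaf}(b), applied to both leaves at the point $(z+sh,\tau)$, gives
$$u(z)\le\tau+s\frac{\la p+a_i,h\ra}{q},\qquad w(z+2sh)\le\tau-s\frac{\la p+a_j,h\ra}{q}.$$
Adding these inequalities, using $q\le2$ and letting $\tau\downarrow\mu(s)$, we obtain
$$u(z)+w(z+2sh)\le2\mu(s)-sd/2.$$
Subtract $2u(z)=2w(z)$, divide by $2s$ and let $s\downarrow0$. For the one-sided directional derivatives this yields
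$$w'(z;h)\le\max\{u'(z;h),w'(z;h)\}-d/4,$$
and therefore $u'(z;h)>w'(z;h)$. Exchanging the two leaves and replacing $h$ by $-h$ gives $w'(z;-h)>u'(z;-h)$.

Thus, along any line with direction $h$, the continuous function $u-w$ passes from negative to positive values at each of its zeros in $D$. Since $D$ is convex, the line contains at most one such zero. Two zeros with different values of $\la a_j-a_i,\cdot\ra$ would lie on a line of this kind, so (b) follows.
\end{proof}

\begin{Lemma}\label{local}
There is a Lipschitz function $\varphi:U_0\to\R$ such that $T(b)=\{\nabla\varphi(b)\}$ at every point $b$ where $\varphi$ is differentiable.
\end{Lemma}
\begin{proof}
For leaves $u,w$ of types $i\ne j$, let $c(u,w)$ be the value of $\la a_i-a_j,\cdot\ra$ on the nonempty set $\{z\in D:u(z)=w(z)\}$. Then $c(w,u)=-c(u,w)$. If $u,w,o$ have three different types, evaluation at the point given by Lemma~\ref{cross}(a) shows that
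\begin{equation}\label{cocycle}
c(u,w)+c(w,o)+c(o,u)=0.
\end{equation}
Fix leaves $o_0,o_1,o_2$ of types $0,1,2$ through the origin, so that $c(o_j,o_k)=0$ for $j\neq k$. By \eqref{cocycle}, if $u$ has type $i$, the number $\lambda(u):=c(u,o_j)$ is the same for both indices $j\ne i$. Using \eqref{cocycle} again, with $o$ the fixed leaf of the third type, we get
$$c(u,w)=\lambda(u)-\lambda(w)$$
for any two leaves of different types. In particular, if leaves $u,w$ of types $i\ne j$ pass through $b=(y,t)\in U_0$, then $\lambda(u)-\la a_i,y\ra=\lambda(w)-\la a_j,y\ra$. Since leaves of all three types pass through $b$, the number
\begin{equation}\label{defphi}
\varphi(b):=\lambda(u)-\la a_i,y\ra
\end{equation}
depends neither on $i$ nor on the leaf $u$ of type $i$ through $b$.

To see that $\varphi$ is Lipschitz, take $b=(y,t)$ and $b'=(y',t')$ in $U_0$. Put $u:=u^0_{b'}$, $w:=u^1_b$ and $g(s):=(u-w)(y+sa_1)$. The function $g(s)-s$ is $\frac15$-Lipschitz, and $|g(0)|\le|t'-t|+|y'-y|/10<3$. So $g$ has a zero $s$ with $|s|\le\frac54|g(0)|$, and $y+sa_1\in D$. Consequently
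$$\varphi(b')-\varphi(b)=c(u,w)+\la a_1,y\ra=-s,$$
which gives the Lipschitz estimate.

Finally, suppose that $\nabla\varphi(b)=(P,Q)$ exists at $b=(y,t)$, and let $(p,q)\in T(b)$. Differentiating \eqref{defphi} along the graph of $u^i_b$ gives
$$\la P+a_i,h\ra+Q\,(u^i_b)'(y;h)=0\qquad\forall h\in\R^{n-1},\ i=0,1,2.$$
The vectors $P+a_i$ are not all zero, so $Q\ne0$ and $(u^i_b)'(y;\cdot)$ is linear. By Lemma~\ref{leaf}(b) it is majorized by the linear form $-\la p+a_i,\cdot\ra/q$, hence equal to it. Thus $(P+a_i)/Q=(p+a_i)/q$ for $i=0,1,2$. Subtracting two of these equalities gives $Q=q$, and then $P=p$.
\end{proof}

Lemma~\ref{local} will give a potential near each point where the operator is single-valued. The next lemma controls the other points. Its first part adapts a familiar argument for monotone operators \cite{Zaj78}. A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function $g:\R^{n-1}\to\R$ in some orthonormal coordinates.

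\begin{Lemma}\label{singular}
Let $\Omega\subset\R^n$ and $T:\Omega\rightrightarrows\R^n$, and let $T+v_i$ be quasimonotone for affinely independent $v_0,\dots,v_3$.
\begin{itemize}
\item[\rm(a)] The set $\Sigma$ of points where $T$ has more than one value is covered by countably many Lipschitz hypersurfaces.
\item[\rm(b)] Let a Lipschitz hypersurface be the graph of $g$, and put $\nu(y):=(-\nabla g(y),1)$. For almost every $y$ with $x:=(y,g(y))\in\Omega$, one has $T(x)-T(x)\subset\R\nu(y)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $h$ range over a countable dense subset of the unit sphere and $\eta$ over the rationals in $]0,1[$. Let $A(i,h,\eta)$ be the closure of the set of $x\in\Omega$ for which there are $p,p'\in T(x)+v_i$ with
$$\la p,h\ra>\eta|p|,\qquad\la p',h\ra<-\eta|p'|.$$
Any distinct points $x,x'$ of $A(i,h,\eta)$ satisfy
\begin{equation}\label{cone}
\Big|\frac{x'-x}{|x'-x|}-h\Big|\ge\eta.
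\end{equation}
It suffices to check this before taking the closure. If \eqref{cone} failed, there would be $p\in T(x)+v_i$ and $p'\in T(x')+v_i$ with $\la p,x'-x\ra>0$ and $\la p',x-x'\ra>0$, contrary to quasimonotonicity. Applying \eqref{cone} in both orders gives $|\la x'-x,h\ra|\le(1-\eta^2/2)|x'-x|$. So $A(i,h,\eta)$ is the graph of a Lipschitz function on a subset of $h^\perp$, and it lies in a Lipschitz hypersurface. Moreover:
\begin{itemize}
\item[$(*)$] if $p,p'\in T(x)$ and a unit vector $e$ satisfy $\la p+v_i,e\ra>0>\la p'+v_i,e\ra$, then $x\in A(i,h,\eta)$ for some $h,\eta$ with $|e-h|<\eta$.
\end{itemize}
Indeed, one first takes $\eta$ small and then $h$ close to $e$. Now (a) follows from $(*)$ and Lemma~\ref{sep}.

For almost every $y$, the function $g$ is differentiable at $y$, and $y$ is a density point of each of the closed sets $\{z:(z,g(z))\in A(i,h,\eta)\}$ that contains it. Fix such a $y$, and suppose that $p,p'\in T(x)$ have different restrictions to the tangent hyperplane $H:=\nu(y)^\perp$. Restriction to $H$ has a one-dimensional kernel, so the restrictions of $v_0,\dots,v_3$ are not collinear. By Lemma~\ref{sep} and $(*)$, there is a unit vector $e\in H$ such that $x\in A(i,h,\eta)$ and $|e-h|<\eta$ for some $i,h,\eta$. By the choice of $y$, this set contains points $x+se+o(s)$ as $s\downarrow0$. This contradicts \eqref{cone} and proves (b).
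\end{proof}

\begin{Lemma}\label{finite}
Let $\Omega\subset\R^n$, let $T:\Omega\rightrightarrows\R^n$ be regular, and let $T+v_i$ be cyclically quasimonotone for affinely independent $v_0,\dots,v_3$. Then there is a locally Lipschitz function $\varphi:\Omega\to\R$ with $T(x)=\{\nabla\varphi(x)\}$ almost everywhere.
\end{Lemma}
\begin{proof}
Let $\sigma$ be a selection of $T$. It is locally bounded and continuous at each point outside the null set $\Sigma$, hence measurable. Let $Z\subset\Omega$ be the support of the distribution $\operatorname{curl}\sigma=(\partial_j\sigma_k-\partial_k\sigma_j)_{j,k}$. By the Poincar\'e lemma on the convex set $\Omega$, it suffices to prove that $Z=\emptyset$.

We first show that $Z\subset\Sigma$. Let $T(\bar x)=\{\bar p\}$. The vectors $\bar p+v_i$ span a space of dimension at least three, so we may assume that those with $i=0,1,2$ are linearly independent. Choose linear coordinates in which the covectors $v_1-v_0$, $v_2-v_0$ and $\bar p+v_0$ are $(a_1,0)$, $(a_2,0)$ and $(0,1)$. By upper semicontinuity, for small $r>0$ the operator $x\mapsto T(\bar x+rx)+v_0$ satisfies \eqref{normal} on $U$, and its translates by $(a_i,0)$ are cyclically quasimonotone. By Lemma~\ref{local} and Rademacher's theorem, $\sigma$ is almost everywhere the gradient of a Lipschitz function near $\bar x$. Hence $\bar x\notin Z$.

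Suppose that $Z\ne\emptyset$. As $Z$ is closed in $\Omega$, Lemma~\ref{singular}(a) and Baire's theorem give an open set $O\subset\Omega$ and a Lipschitz hypersurface $\Gamma=\{(y,g(y))\}$ with $\emptyset\ne Z\cap O\subset\Gamma$. Let $\psi\in C_c^\infty(O)$, let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$, and put $\chi_\varepsilon(y,t):=\chi((t-g(y))/\varepsilon)$. Write $a\wedge b:=(a_jb_k-a_kb_j)_{j,k}$. The function $\psi(1-\chi_\varepsilon)$ is Lipschitz with compact support in $O\setminus Z$, so $\int\sigma\wedge\nabla(\psi(1-\chi_\varepsilon))=0$. Therefore
$$\int\sigma\wedge\nabla\psi=\int\chi_\varepsilon\,\sigma\wedge\nabla\psi+\iint\chi'(s)\,(\psi\sigma)(y,g(y)+\varepsilon s)\wedge\nu(y)\,ds\,dy,$$
where $\psi\sigma$ is extended by zero outside $O$.

Let $\varepsilon\downarrow0$. The first term on the right tends to zero. If $x=(y,g(y))\in O$, all cluster points of $\sigma(y,g(y)+\varepsilon s)$ belong to $T(x)$. By Lemma~\ref{singular}(b), for almost every $y$ they all have the same exterior product with $\nu(y)$. By dominated convergence, the second term tends to
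$$\int\chi'(s)\,ds\ \int(\psi\sigma)(y,g(y))\wedge\nu(y)\,dy=0.$$
Thus $\operatorname{curl}\sigma=0$ on $O$, which contradicts $Z\cap O\ne\emptyset$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $X$ be a Banach space and let $T:\Omega\rightrightarrows X^*$ be densely bounded. Suppose that $T+v_i^*$ is cyclically quasimonotone for four affinely independent functionals $v_0^*,\dots,v_3^*$. Let $V$ be the set of all $v^*\in X^*$ for which $T+v^*$ is quasimonotone. Then there is a locally Lipschitz function $\varphi:\Omega\to\R$ with the following properties:
\begin{itemize}
\item[\rm(a)] $\varphi_{v^*}$ is quasiconvex for every $v^*\in V$;
\item[\rm(b)] for all $v^*\in V$, $(x,x^*)\in\gph T$ and $y\in\Omega$,
\begin{equation}\label{order}
\la x^*+v^*,y-x\ra>0\ \Longrightarrow\ \varphi_{v^*}(y)\ge\varphi_{v^*}(x);
\end{equation}
\item[\rm(c)] $T(x)\subset\{\nabla\varphi(x)\}$ at every point $x$ where $\varphi$ is G\^ateaux differentiable;
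\item[\rm(d)] if $T$ is a continuous map from $\Omega$ to $X^*$, then $\varphi$ is $C^1$ and $T=\nabla\varphi$;
\item[\rm(e)] if $X$ is an Asplund space, then $\varphi$ is Fr\'echet differentiable on a dense $G_\delta$ subset of $\Omega$.
\end{itemize}
Up to an additive constant, $\varphi$ is the only locally Lipschitz function satisfying {\rm(b)} for $v^*=v_0^*,\dots,v_3^*$.
\end{Theorem}
\begin{proof}
We may assume that $0\in\Omega$. Take a locally bounded $S\subset T$ with dense domain, and let $\overline S$ be as in Lemma~\ref{closure}. Let $\mathcal E$ be the family of finite-dimensional subspaces of $X$ on which the restrictions of $v_0^*,\dots,v_3^*$ are affinely independent. This family is directed by inclusion and covers $X$. For $E\in\mathcal E$ the operator
$$S_E(x):=\{x^*|_E:x^*\in\overline S(x)\},\qquad x\in\Omega\cap E,$$
is regular, by weak$^*$ compactness, and Lemma~\ref{finite} applies to it. Let $\varphi_E$ be the resulting function, normalized by $\varphi_E(0)=0$. For all $x\in\Omega\cap E$ and $h\in E$,
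\begin{equation}\label{dini}
\limsup_{s\downarrow0}\frac{\varphi_E(x+sh)-\varphi_E(x)}{s}\le\max_{x^*\in\overline S(x)}\la x^*,h\ra.
\end{equation}
Indeed, given $\varepsilon>0$, upper semicontinuity shows that $\la\nabla\varphi_E,h\ra$ exceeds the right-hand side by at most $\varepsilon$ almost everywhere near $x$. One integrates along almost every line parallel to $h$ and uses the continuity of $\varphi_E$.

Let $E\subset F$ belong to $\mathcal E$. At almost every $x\in\Omega\cap E$, the restriction of $\varphi_F$ to $\Omega\cap E$ is differentiable and $S_E(x)=\{\nabla\varphi_E(x)\}$. At these points \eqref{dini} for $F$ shows that this restriction has gradient $\nabla\varphi_E(x)$. Hence $\varphi_F=\varphi_E$ on $\Omega\cap E$, and the functions $\varphi_E$ define a single function $\varphi$ on $\Omega$. It is Lipschitz on each segment, so \eqref{dini} yields a mean value inequality: for distinct $x,y\in\Omega$,
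\begin{equation}\label{mv}
\varphi(y)-\varphi(x)\le\la z^*,y-x\ra\quad\text{for some }z\in\,]x,y[\text{ and }z^*\in\overline S(z).
\end{equation}
Since $\overline S$ is locally bounded, $\varphi$ is locally Lipschitz. Recall also that $(T\cup\overline S)+v^*$ is quasimonotone for $v^*\in V$.

\medskip\noindent
(a) Suppose that $w\in\,]x,y[$ and $\varphi_{v^*}(w)>\max\{\varphi_{v^*}(x),\varphi_{v^*}(y)\}$. By \eqref{mv} there are $z_1\in\,]x,w[$, $z_2\in\,]w,y[$ and $z_k^*\in\overline S(z_k)$ with $\la z_1^*+v^*,z_2-z_1\ra>0$ and $\la z_2^*+v^*,z_1-z_2\ra>0$. This is impossible.

\medskip\noindent
(b) We prove \eqref{order} for all $(x,x^*)\in\gph(T\cup\overline S)$. If $\varphi_{v^*}(y)<\varphi_{v^*}(x)$, then \eqref{mv} gives $z\in\,]x,y[$ and $z^*\in\overline S(z)$ with $\la z^*+v^*,x-z\ra>0$. Quasimonotonicity yields $\la x^*+v^*,z-x\ra\le0$, that is, $\la x^*+v^*,y-x\ra\le0$.

\medskip\noindent
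(c) If $x^*\in T(x)$ and $x^*\ne\nabla\varphi(x)$, Lemma~\ref{sep} gives $i$ and $h$ with $\la x^*+v_i^*,h\ra>0>\la\nabla\varphi(x)+v_i^*,h\ra$. Then \eqref{order} fails for $y=x+sh$ with small $s>0$.

\medskip\noindent
(d) Take $S=T$. Given $x$ and $\varepsilon>0$, we have $\overline S(z)\subset T(x)+\varepsilon\B^*$ for $z$ near $x$. Applying \eqref{mv} in both directions shows that $T(x)$ is the Fr\'echet derivative of $\varphi$ at $x$.

\medskip\noindent
\emph{Uniqueness.} Let $\psi$ be locally Lipschitz and satisfy \eqref{order} for the four $v_i^*$ and all $(x,x^*)\in\gph S$. By continuity and the approximation used in Lemma~\ref{closure}, it does so for all $(x,x^*)\in\gph\overline S$. The argument for (c), carried out in $E\in\mathcal E$, shows that the restriction of $\psi$ to $\Omega\cap E$ has gradient $\nabla\varphi_E$ almost everywhere. Hence $\psi=\varphi+\psi(0)$.

\medskip\noindent
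(e) Let $M\subset\overline S$ be given by Theorem~\ref{ck}. The construction above, with $M$ in place of both $T$ and $S$, produces a function satisfying \eqref{mv} with $\overline M$ in place of $\overline S$. Since $\varphi$ satisfies \eqref{order} on $\gph M$, uniqueness shows that this function is $\varphi$. As in (d), $\varphi$ is Fr\'echet differentiable wherever $M$ is single-valued and norm-to-norm upper semicontinuous.
\end{proof}

\begin{Remark}
Suppose that $T$ has nonempty values, with no boundedness assumed. By Baire's theorem, the interiors of the closures of the sets $\{x:T(x)\cap m\B^*\ne\emptyset\}$, $m\in\mathbb N$, have a union that is dense in $\Omega$. Each point of this union lies in a ball on which $T$ is densely bounded. So four affinely independent cyclically quasimonotone translates always give local potentials on a dense open set.
\end{Remark}

\section{Characterizations of Subdifferential Operators}
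We first define the subdifferential that corresponds to the maximal operators.

\begin{Definition}
For $\varphi:\Omega\to\R$, $\alpha>0$ and $x\in\Omega$, let $\partial_\alpha\varphi(x)$ be the set of $x^*\in X^*$ such that, for all $y\in\Omega$,
\begin{equation}\label{sub}
\la x^*,y-x\ra>-\alpha\|y-x\|\ \Longrightarrow\ \varphi(y)-\varphi(x)\ge\min\{\la x^*,y-x\ra,\alpha\|y-x\|\}.
\end{equation}
\end{Definition}

When $\varphi(y)\le\varphi(x)$, condition \eqref{sub} is the inequality of Theorem~\ref{bkt}(b). The intersection of the sets $\partial_\alpha\varphi(x)$ over all $\alpha>0$ is the subdifferential of convex analysis.

\begin{Lemma}\label{equiv}
One has $x^*\in\partial_\alpha\varphi(x)$ if and only if \eqref{order} holds for all $y\in\Omega$ and all $\|v^*\|<\alpha$.
\end{Lemma}
\begin{proof}
Fix $y\ne x$ and put $r:=\alpha\|y-x\|$. By the Hahn--Banach theorem, $c:=-\la v^*,y-x\ra$ ranges over $]-r,r[$. Implication \eqref{order} says that $\varphi(y)-\varphi(x)\ge c$ whenever $c<\la x^*,y-x\ra$. Its validity for all $c\in\,]-r,r[$ is exactly \eqref{sub}.
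\end{proof}

\begin{Theorem}\label{exist}
Let $\dim X\ge3$ and $\alpha>0$, and let $T:\Omega\rightrightarrows X^*$ be densely bounded. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $T$ is $\alpha$-robustly cyclically quasimonotone;
\item[\rm(b)] $T\subset\partial_\alpha\varphi$ for some locally Lipschitz $\alpha$-robustly quasiconvex function $\varphi:\Omega\to\R$;
\item[\rm(c)] every cycle of $T$ with $\la x_k^*,x_{k+1}-x_k\ra>-\alpha\|x_{k+1}-x_k\|$ for all $k$ satisfies
$$\sum_{k=1}^m\min\{\la x_k^*,x_{k+1}-x_k\ra,\ \alpha\|x_{k+1}-x_k\|\}\le0.$$
\end{itemize}
The function in {\rm(b)} is unique up to an additive constant and has properties {\rm(c)--(e)} of Theorem~\ref{main}.
\end{Theorem}
\begin{proof}
(a)$\Rightarrow$(b) There are four affinely independent functionals of norm less than $\alpha$. Theorem~\ref{main} applies with $V\supset\alpha\B^*$. Together with Lemma~\ref{equiv}, it gives (b) and the last assertion.

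\medskip\noindent
(b)$\Rightarrow$(c) Sum \eqref{sub} along the cycle.

\medskip\noindent
(c)$\Rightarrow$(a) Let $\|v^*\|<\alpha$, and suppose that $(x_k,x_k^*+v^*)$ is an ascending cycle of $T+v^*$. Then $h_k:=x_{k+1}-x_k\ne0$ and
$$\min\{\la x_k^*,h_k\ra,\alpha\|h_k\|\}>-\la v^*,h_k\ra>-\alpha\|h_k\|$$
for all $k$. Since $\sum_kh_k=0$, this contradicts (c).
\end{proof}

For $m=2$, condition (c) is the criterion of Theorem~\ref{bkt}(c). For continuous maps the theorem takes a particularly simple form: \emph{if $\dim X\ge3$, a continuous map $\Omega\to X^*$ is the derivative of an $\alpha$-robustly quasiconvex function if and only if it is $\alpha$-robustly cyclically quasimonotone.}

In the next theorem, maximality refers to inclusion among operators $\Omega\rightrightarrows X^*$.

\begin{Theorem}\label{max}
Let $\dim X\ge3$, $\alpha>0$ and $T:\Omega\rightrightarrows X^*$. The following are equivalent:
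\begin{itemize}
\item[\rm(a)] $T$ is densely bounded and maximal $\alpha$-robustly cyclically quasimonotone;
\item[\rm(b)] $T=\partial_\alpha\varphi$ for some locally Lipschitz $\alpha$-robustly quasiconvex function $\varphi:\Omega\to\R$.
\end{itemize}
In this case $T$ is also maximal $\alpha$-robustly quasimonotone, contains the Clarke subdifferential $\partial_C\varphi$, and equals $\{\nabla\varphi(x)\}$ at each point $x$ of G\^ateaux differentiability.
\end{Theorem}
\begin{proof}
(b)$\Rightarrow$(a) Let $\|v^*\|<\alpha$ and $\varphi_{v^*}(y)<\varphi_{v^*}(x)$. For $z$ near $x$ we have $\varphi_{v^*}(z+y-x)<\varphi_{v^*}(z)$, hence $\varphi_{v^*}(z+s(y-x))\le\varphi_{v^*}(z)$ for $s\in[0,1]$. So the Clarke derivative of $\varphi_{v^*}$ at $x$ in the direction $y-x$ is nonpositive, and $\la x^*+v^*,y-x\ra\le0$ for all $x^*\in\partial_C\varphi(x)$. By Lemma~\ref{equiv}, $\partial_C\varphi\subset T$. Therefore $T$ has nonempty values and is densely bounded. By Theorem~\ref{exist}, it is $\alpha$-robustly cyclically quasimonotone and reduces to $\nabla\varphi$ at points of G\^ateaux differentiability.

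Let $T'\supset T$ be $\alpha$-robustly quasimonotone. Lebourg's mean value theorem \cite[Theorem 2.3.7]{Clarke} states that \eqref{mv} holds, with equality, for $\partial_C\varphi$ in place of $\overline S$. As $\partial_C\varphi\subset T'$, the proof of Theorem~\ref{main}(b) gives \eqref{order} for all $(x,x^*)\in\gph T'$ and $\|v^*\|<\alpha$. By Lemma~\ref{equiv}, $T'\subset T$. This proves both maximality assertions.

\medskip\noindent
(a)$\Rightarrow$(b) Theorem~\ref{exist} gives $\varphi$ with $T\subset\partial_\alpha\varphi$. The latter operator is $\alpha$-robustly cyclically quasimonotone by the first part, so it equals $T$.
\end{proof}

\begin{Remark}
In these theorems $\partial_\alpha$ cannot be replaced by the Fr\'echet or the Clarke subdifferential. For $\varphi=\alpha\|\cdot\|$ one has $\partial_\alpha\varphi(0)=X^*$.
\end{Remark}

\section{Sharpness of the Assumptions}
We now determine which sets of translations force integrability. A plane means a two-dimensional affine subspace.

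\begin{Lemma}\label{plane}
Let $O\subset\R^2$ be open and convex, and let $F:O\to\R^2$ be continuous. If $F+w$ is cyclically quasimonotone for every $w\in\R^2$, then $F$ is a gradient.
\end{Lemma}
\begin{proof}
Quasimonotonicity of $F-(F(x)+F(y))/2$ at the points $x,y$ shows that $F$ is monotone. We use Minty's parametrization. By invariance of domain, $G:=I+F$ is a homeomorphism onto an open set, and its inverse $R$ is monotone and $1$-Lipschitz. We claim that $B:=DR(z)$ is symmetric whenever it exists.

If $B$ is singular, then $B=ab^{\top}$ with $\la a,h\ra\la b,h\ra\ge0$ for all $h$. So $a$ and $b$ are linearly dependent, and $B$ is symmetric.

If $B$ is invertible, then $F$ is differentiable at $x:=R(z)$ with derivative $L:=B^{-1}-I$. As the pointwise limit of $(F(x+r\,\cdot)-F(x))/r$ for $r\downarrow0$, the map $L$ is monotone and cyclically quasimonotone. Suppose it is not symmetric. In suitable orthonormal coordinates,
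$$L=\begin{pmatrix}\mu_1&-\kappa\\ \kappa&\mu_2\end{pmatrix},\qquad\mu_1,\mu_2\ge0,\quad\kappa>0.$$
Along the ellipse $\gamma(\theta):=(\sqrt{\mu_2+\delta}\cos\theta,\sqrt{\mu_1+\delta}\sin\theta)$ we have
$$\la L\gamma,\gamma'\ra=\kappa\sqrt{(\mu_1+\delta)(\mu_2+\delta)}+\delta(\mu_2-\mu_1)\sin\theta\cos\theta,$$
which is positive for all $\theta$ when $\delta>0$ is small. A fine inscribed polygon is then an ascending cycle of $L$. This contradiction proves the claim.

It follows that, locally, $R=\nabla\psi$ for a convex function $\psi$. The function $f(x):=\la G(x),x\ra-\psi(G(x))$ then satisfies $f(x')\ge f(x)+\la G(x),x'-x\ra$ for nearby $x,x'$. As $G$ is continuous, $G=\nabla f$. So $F$ is locally a gradient, and hence a gradient on the convex set $O$.
\end{proof}

\begin{Theorem}\label{sets}
Let $\dim X\ge2$ and $V\subset X^*$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] every continuous map $T:\Omega\to X^*$ such that $T+v^*$ is cyclically quasimonotone for all $v^*\in V$ is the derivative of a $C^1$ function;
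\item[\rm(b)] either $V$ is contained in no plane, or $V$ is a dense subset of a plane.
\end{itemize}
In particular, three translates never suffice, and Theorem~\ref{exist} fails when $\dim X=2$.
\end{Theorem}
\begin{proof}
Every plane in $X^*$ has the form $w^*+A^*(\R^2)$, where $A:X\to\R^2$ is a bounded linear surjection and $w^*$ is any point of the plane.

\medskip\noindent
(b)$\Rightarrow$(a) If $V$ lies in no plane, apply Theorem~\ref{main}(d). Otherwise, passing to the closure, we may assume that $V=w^*+A^*(\R^2)$. It suffices to show that the integral of $T$ around each triangle in $\Omega$ vanishes. By continuity we need only consider triangles whose image under $A$ is nondegenerate. The restriction of $T$ to the plane of such a triangle has all its translates cyclically quasimonotone, so Lemma~\ref{plane} applies.

\medskip\noindent
(a)$\Rightarrow$(b) Suppose that $V$ lies in a plane and is not dense in it. Choose $w^*$ in that plane outside the closure of $V$. Then $V=w^*+A^*(W)$, where $|w|\ge\rho$ for all $w\in W$ and some $\rho>0$. Let $G:\R^2\to\R^2$ be smooth and compactly supported, with nonsymmetric derivative at some point of $A(\Omega)$. For small $\varepsilon>0$ the map
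$$F(z):=\varepsilon\frac{z}{\sqrt{1+|z|^2}}+\varepsilon^2G(z)$$
is monotone and satisfies $|F|\le\rho/2$.

Fix $w\in W$, and choose orthonormal coordinates $z=(y,t)$ with $w=(0,|w|)$. Writing $F+w=(p,q)$, we have $q>0$ and $|p/q|\le1$. So the equation $u'=-(p/q)(y,u)$ has unique global solutions, whose graphs partition $\R^2$. Along a graph $\gamma(y)=(y,u(y))$ we have $\la F(\gamma)+w,\gamma'\ra=0$, and differentiation gives
$$qu''=-\la DF(\gamma)\gamma',\gamma'\ra\le0.$$
Thus every solution is concave. Let $g(z)$ be the value at $y=0$ of the solution through $z$. If $\la F(z)+w,z'-z\ra>0$, then $z'$ lies strictly above the tangent at $z$ to this solution, so $g(z')>g(z)$. Hence $F+w$ has no ascending cycle.

The smooth map $T(x):=A^*F(Ax)-w^*$ therefore has $T+v^*$ cyclically quasimonotone for all $v^*\in V$. Its derivative is nonsymmetric somewhere in $\Omega$, so (a) fails.

Finally, let $\dim X=2$ and $V=\alpha\B^*$. If this map $T$ were contained in $\partial_\alpha\varphi$ with $\varphi$ locally Lipschitz, Lemma~\ref{equiv} and the proof of Theorem~\ref{main}(c) would give $T=\nabla\varphi$ almost everywhere, which is impossible.
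\end{proof}

\begin{Remark}\label{unbounded}
Without dense boundedness there may be no real-valued potential at all, even for an everywhere defined map. Let $\Omega$ be the open unit ball of $\R^n$, $n\ge3$, and put $\rho(x):=|x|^2-\frac14$. Define $T(x):=x/\rho(x)$ if $\rho(x)>0$, and $T(x):=0$ otherwise.

Let $|v|\le\frac14$ and $\rho(x)>0$. The function $z\mapsto\rho(z)-\rho(x)e^{-2\la v,z-x\ra}$ is convex on $\Omega$, vanishes at $x$, and has gradient $2\rho(x)(T(x)+v)$ there. Hence
$$\la T(x)+v,y-x\ra>0\ \Longrightarrow\ \rho(y)e^{2\la v,y\ra}>\rho(x)e^{2\la v,x\ra}.$$
So an ascending cycle of $T+v$ cannot meet $\{\rho>0\}$, and elsewhere $T+v$ is constant. Thus $T$ is $\frac14$-robustly cyclically quasimonotone.

Suppose that $T\subset\partial_{1/4}\varphi$ for some $\varphi:\Omega\to\R$. Since $T(0)=0$, we have $\varphi\ge\varphi(0)$. Fix $\bar x$ with $\rho(\bar x)>0$, and let $x\in\,]0,\bar x[$ satisfy $\rho(x)>0$. Join $x$ to $\bar x$ in $\{\rho>0\}$ by a spiral $\gamma$ with so many turns that $|\la T(\gamma),\gamma'\ra|\le|\gamma'|/8$. Summing \eqref{sub} along fine inscribed polygons gives
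$$\varphi(\bar x)-\varphi(0)\ge\varphi(\bar x)-\varphi(x)\ge\int_\gamma T=\tfrac12\log\frac{\rho(\bar x)}{\rho(x)}.$$
Letting $\rho(x)\downarrow0$ yields a contradiction.
\end{Remark}

\begin{Remark}\label{lsc}
Uniqueness also fails for general lower semicontinuous functions. For $c>0$, the function equal to $\|x\|$ for $x\ne0$ and to $-c$ at $0$ is lower semicontinuous and $1$-robustly quasiconvex. Its Fr\'echet subdifferential does not depend on $c$.
\end{Remark}

\section{Conclusions}
For a densely bounded operator, the absence of ascending cycles under four affinely independent translations yields an exact and essentially unique potential. As a consequence, the existence, uniqueness and maximality parts of Rockafellar's theorem hold for locally Lipschitz robustly quasiconvex functions in every Banach space of dimension at least three. The number of translations and the bound on the dimension are optimal. We have not characterized the subdifferentials of general lower semicontinuous robustly quasiconvex functions. Remarks~\ref{unbounded} and~\ref{lsc} show that such a characterization would have to take a different form.

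\begin{thebibliography}{99}
\bibitem{ACL94} Aussel, D., Corvellec, J.-N., Lassonde, M.: Subdifferential characterization of quasiconvexity and convexity. J. Convex Anal. 1, 195--201 (1994)
\bibitem{BGJ12} Barron, E.N., Goebel, R., Jensen, R.R.: Functions which are quasiconvex under linear perturbations. SIAM J. Optim. 22, 1089--1108 (2012)
\bibitem{BKT} Bui, H.T., Khanh, P.D., Tran, T.T.T.: Characterizations of nonsmooth robustly quasiconvex functions. arXiv:1804.06983 (2018)
\bibitem{CK84} Christensen, J.P.R., Kenderov, P.S.: Dense strong continuity of mappings and the Radon--Nikod\'ym property. Math. Scand. 54, 70--78 (1984)
\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
\bibitem{DGP03} Daniilidis, A., Georgiev, P., Penot, J.-P.: Integration of multivalued operators and cyclic submonotonicity. Trans. Amer. Math. Soc. 355, 177--195 (2003)
\bibitem{DH99} Daniilidis, A., Hadjisavvas, N.: On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity. J. Math. Anal. Appl. 237, 30--42 (1999)
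\bibitem{DP25} De Pascale, L., Pegon, P.: A Rockafellar theorem for cyclically quasi-monotone maps: the regular non-vanishing case. arXiv:2507.09437 (2025)
\bibitem{DP26} De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)
\bibitem{Had06} Hadjisavvas, N.: Translations of quasimonotone maps and monotonicity. Appl. Math. Lett. 19, 913--915 (2006)
\bibitem{HR79} Hurwicz, L., Richter, M.K.: Ville axioms and consumer theory. Econometrica 47, 603--619 (1979)
\bibitem{KL15} Khanh, P.D., Lassonde, M.: Linear perturbations of quasiconvex functions and convexity. arXiv:1502.03897 (2015)
\bibitem{Phelps} Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics 1364. Springer, Berlin (1993)
\bibitem{PhuAn96} Phu, H.X., An, P.T.: Stable generalization of convex functions. Optimization 38, 309--318 (1996)
\bibitem{Rock70} Rockafellar, R.T.: On the maximal monotonicity of subdifferential mappings. Pacific J. Math. 33, 209--216 (1970)
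\bibitem{Zaj78} Zaj\'{\i}\v{c}ek, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. 19, 179--189 (1978)
\end{thebibliography}

\end{document}
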